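# Tangent-cross approximation of function-valued tensors at the rank of their scalar quantities of interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers tensors with entries in a complex Hilbert space, such as sampled parameter-to-solution maps, whose scalar linear quantities of interest are close to Tucker rank $(r_1,\dots,r_d)$. The tensor itself may still be far from low Tucker rank. We differentiate a scalar cross formula with respect to the quantity of interest. This yields an approximation of the whole $n_1\times\dots\times n_d$ tensor from at most $r_1\cdots r_d+\sum_k r_kn_k$ entries. For one Gaussian quantity of interest and volume-sampled indices, the expected ratio of its error to the best scalar error is bounded in terms of the ranks alone, polynomially for fixed $d$. A maximum-volume version holds in the uniform norm over every complex Banach space. Both index selections inspect entire scalar tensors. In the Hilbert setting, we also show that the best error in the underlying format is equivalent to the root-mean-square best scalar error, up to factors of two in the rank and $O(d^{3/2})$ in the error. For a diffusion equation with moving interfaces, the new approximation converges exponentially in the rank, whereas Tucker approximations converge at best algebraically until the rank is comparable to the grid size.

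## 1. Introduction

Reduced-order modeling (ROM) of a parametric PDE can target either a scalar *quantity of interest* (QoI) or the entire solution. On a Cartesian parameter grid, the first task leads to an ordinary tensor, to which cross approximation applies [1]. Budzinskiy, Kazeev, and Olshanskii [3] address the second task by introducing the Tucker rank and the Tucker-cross approximation of *function-valued tensors*.

Low Tucker rank of a function-valued tensor implies low Tucker rank of each linear QoI. The converse fails, because different QoIs may need different factors. This raises the question studied here: *if the linear QoIs are individually easy to approximate, can the whole solution map be recovered to comparable accuracy from as few snapshots as one of them requires?*

We show that it can, in a different format. A scalar cross approximation is a rational function of the functional that defines the QoI. Its gradient with respect to that functional is a function-valued tensor built from the same snapshots, which we call the *tangent-cross approximation*. We work over $\mathbb C$, with ranks not exceeding those attained by the QoIs. Remark 3.6 treats larger ranks and real data. There are three main results.

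1. For a Gaussian QoI and volume-sampled indices, the tangent-cross error of the whole tensor is controlled by the best Tucker error of that one QoI. The expected ratio is $O_d(r^{(d+3)/2})$ for equal ranks $r$, whatever the mode sizes and the Hilbert space (Theorem 3.4).
2. In every complex Banach space, a maximum-volume choice of the QoI and the indices gives a uniform error at most $O_d(r^{d+2})$ times the worst best-approximation error among normalized QoIs (Theorem 3.5).
3. In a Hilbert space, let $w_r$ be the root-mean-square best error of a Gaussian QoI, and let $\tau_r$ be the best error in the tangent format. Then $w_{4r}\le\tau_{2r}\le5d^{3/2}w_r$ (Corollary 4.4).

The first two results describe how much information a cross contains. We do not claim that good indices can be found from few entries.

### 1.1. Outline

Section 2 develops the idea for matrices and proves the inequality that turns scalar errors into function-valued errors. Section 3 introduces the tangent format for tensors and derives the cross-approximation guarantees. Section 4 shows that the higher-order SVD (HOSVD) of one random QoI provides a nearly best basis for this format. Section 5 applies the results to a parametric diffusion equation.

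### 1.2. Relation to prior work on function-valued tensors

Cross approximation of function-valued matrices was introduced in [2] and extended to tensors in [3]. The tensor guarantee in [3] is of first order in the distance to a tensor of low Tucker rank, and its constants involve pseudoinverses of sampled singular factors. Volume sampling of Hilbert-space-valued functions without product structure is analyzed in [15].

These works measure the error against low-rank approximations of the function-valued object itself. Our benchmark $w_r$ never exceeds the best Tucker error, and it can be exponentially smaller. Our bounds also need no smallness assumption or spectral gap. In exchange, the approximant stores function-valued factors in addition to a function-valued core.

### 1.3. Related work on cross approximation and spaces of matrices

The scalar formula that we differentiate is the fiber-sampling decomposition of [4, 5]. Its analysis uses the matrix bounds of Zamarashkin and Osinsky [18] and of Goreinov and Tyrtyshnikov [10].

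For two parameters, the derivative has the form of Gordon's blending interpolation [9]. Interpolatory projections onto tangent spaces of low-rank manifolds appear in [6], and Huang [12] computes the derivative of the truncated CUR map at a matrix of exact low rank. Here the base point is a QoI of arbitrary rank, and the other QoIs need not be small perturbations of it.

The exact matrix case goes back to Flanders [8]: if $X$ has maximal rank in a linear space of matrices, then every member of the space maps the kernel of $X$ into its range. Theorem 4.3 is a quantitative tensor version of this fact. For $d=2$ it is also related to the noncommutative Khintchine inequalities of Pisier and Ricard [17], which split the coefficients of a random matrix series into a row part and a column part.

Lemma 2.2 adapts a rotation argument of Kane [13, Lemma 9]. Lemma 4.1 uses Gaussian integration by parts for resolvents, as in [11]. Lemma 4.2 was suggested by an operator inequality of Lin, Kim, and Hsieh [16, Lemma 1]. All three are proved below.

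## 2. Scalar quantities of interest and the matrix case

Let $\mathrm H$ be a complex Hilbert space, let $d\ge2$, and let $\mathbf A\in\mathrm H^{n_1\times\dots\times n_d}$ be nonzero. Bold letters denote function-valued arrays. Unfoldings $\mathbf A_{(k)}$ and mode products $\times_k$ are as in [3], and the Tucker rank $\operatorname{rank}_{\mathrm T}(\mathbf A)$ lists the row-ranks of the unfoldings.

We write $\|\cdot\|$ for the $\ell_2$ or $\ell_2(\mathrm H)$ norm of an array, and $\|\cdot\|_\infty$ for the largest norm of an entry. The symbol $\preccurlyeq$ denotes componentwise comparison. The set of scalar tensors of Tucker rank $\preccurlyeq r$ is $\mathbb M_r$.

### 2.1. Observations

Replacing $\mathrm H$ by the span of the entries, we assume that $\Lambda=\dim\mathrm H$ is finite. A linear functional $\ell$, applied entrywise, produces a scalar tensor $\ell(\mathbf A)$, which we call an *observation*. The *QoI rank* of $\mathbf A$ is

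$$\operatorname{rank}_{\mathrm Q}(\mathbf A)=\Big(\max_\ell\operatorname{rank}\ell(\mathbf A)_{(k)}\Big)_{k=1}^d\preccurlyeq\operatorname{rank}_{\mathrm T}(\mathbf A).$$

Almost every $\ell$ attains all $d$ maxima. The gap between the two ranks can be arbitrarily large. For example, if $\mathbf A(i,j)=u_i+v_j$ with all $u_i,v_j$ orthonormal, then the Tucker rank is $(n_1,n_2)$, while every observation has rank at most two.

Fix an orthonormal basis $\{\phi_\nu\}$ of $\mathrm H$ and expand $\mathbf A=\sum_\nu A_\nu\phi_\nu$ with scalar tensors $A_\nu$. For $z\in\mathbb C^\Lambda$, define $\ell_z$ by $\ell_z(\phi_\nu)=z_\nu$, and put

$$X(z)=\ell_z(\mathbf A)=\sum_\nu z_\nu A_\nu .$$

Throughout, $g$ is a standard complex Gaussian vector, so that $\mathbb E\|X(g)\|^2=\|\mathbf A\|^2$. Our benchmark is

$$w_r(\mathbf A)=\big(\mathbb E\operatorname{dist}(X(g),\mathbb M_r)^2\big)^{1/2}.$$

Applying one Gaussian functional to both $\mathbf A$ and $\mathbf B$ shows that

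$$w_r(\mathbf A)\le\|\mathbf A-\mathbf B\|\quad\text{whenever }\operatorname{rank}_{\mathrm Q}(\mathbf B)\preccurlyeq r.\tag{2.1}$$

In particular, $w_r(\mathbf A)$ is at most the best error at Tucker rank $r$.

### 2.2. Matrix cross approximation and its derivative

In the rest of this section, $d=2$ and $r\ge1$ is an integer. If $|I|=|J|=r$ and $X(I,J)$ is invertible, the cross approximation of a scalar matrix $X$ is

$$\hat X=X(:,J)\,X(I,J)^{-1}X(I,:).$$

**Lemma 2.1** ([10, 18]). *Let $\operatorname{rank}X\ge r$.*

1. *Every entry of $\det X(I,J)\cdot(X-\hat X)$ is zero or, up to sign, a minor of $X$ of order $r+1$.*
2. *If $(I,J)$ is drawn with probability proportional to $|\det X(I,J)|^2$, then $\mathbb E\|X-\hat X\|^2\le(r+1)^2\sum_{j>r}\sigma_j(X)^2$.*
3. *Suppose that $X$ is within $\varepsilon$ of a matrix of rank at most $r$ in $\|\cdot\|_\infty$, and that its minors of order $r$ have modulus at most $v$. Then its minors of order $r+1$ have modulus at most $(r+1)^2\varepsilon v$.*

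*Proof.* **1.** This is the Schur determinant formula for $X(I,J)$ bordered by one row and one column.

**2.** Each minor of order $r+1$ arises from at most $(r+1)^2$ such borderings. The squared moduli of the minors of order $j$ sum to the elementary symmetric polynomial $e_j$ of the squared singular values. Finally, $e_{r+1}\le e_r\sum_{j>r}\sigma_j^2$.

**3.** Let $Y$ be an invertible submatrix of order $r+1$. Some $E$ with $\|E\|_\infty\le\varepsilon$ makes $Y-E$ singular, so $Y^{-1}E$ has eigenvalue one. The absolute row sums of $Y^{-1}E$ are at most $(r+1)^2\varepsilon v/|\det Y|$, so this number is at least one. ∎

Now take $X=\ell(\mathbf A)$, and set $F_1=X(:,J)X(I,J)^{-1}$ and $F_2^\intercal=X(I,J)^{-1}X(I,:)$. The derivative of $\hat X$ with respect to $\ell$ in a direction $\ell'$ equals $\ell'(\mathbf B)$, where

$$\mathbf B=\mathbf A(:,J)\,F_2^\intercal+F_1\,\mathbf A(I,:)-F_1\,\mathbf A(I,J)\,F_2^\intercal.\tag{2.2}$$

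The last term has the shape of the cross decomposition in [2, 3]. The full expression reads the same entries, and it reproduces all selected rows and columns.

### 2.3. From one observation to the whole matrix

The error of (2.2) is the gradient of the scalar error. We therefore need to compare a rational function with its gradient at a random point. Below, $\|\nabla f\|$ is the Frobenius norm of the complex Jacobian, and $0/0=0$.

**Lemma 2.2.** *Let $f:\mathbb C^\Lambda\to\mathbb C^K$ be a nonzero homogeneous polynomial map of degree $m$. Then*

$$\mathbb E\,\frac{\|\nabla f(g)\|}{\|f(g)\|}\le\sqrt\pi\,m.$$

*Proof.* Let $g'$ be an independent copy of $g$, and first let $K=1$. Almost surely,

$$f(t_0g+t_1g')=\prod_{j=1}^m(a_jt_0+b_jt_1)$$

with all $a_j\ne0$. Hence $\partial_{g'}f(g)/f(g)=\sum_jb_j/a_j$.

Multiply the $\Lambda\times2$ matrix $[g\ g']$ on the right by an independent Haar unitary $U$. This preserves its law and replaces each $(a_j,b_j)$ by $(a_j,b_j)U$. A uniformly distributed direction $(a,b)$ in $\mathbb C^2$ satisfies $\mathbb P(|b/a|>t)=1/(1+t^2)$, so $\mathbb E|b/a|=\pi/2$. Therefore

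$$\mathbb E\,|\partial_{g'}f(g)/f(g)|\le\pi m/2.$$

For general $K$, apply this bound to $\xi^\intercal f$, where $\xi$ is an independent standard complex Gaussian vector. The quantity $\mathbb E\log|\xi^\intercal u|-\log\|u\|$ does not depend on $u\ne0$. Jensen's inequality thus gives $\mathbb E|\xi^\intercal u/\xi^\intercal v|\ge\|u\|/\|v\|$, and so

$$\mathbb E\,\frac{\|\partial_{g'}f(g)\|}{\|f(g)\|}\le\frac{\pi m}2 .$$

It remains to average over $g'$. For a nonzero matrix $T$ with singular values $\sigma_j$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|Tg'\|=\mathbb E\Big(\sum_j\sigma_j^2|g_j'|^2\Big)^{1/2}\ge\frac{\sum_j\sigma_j^2\,\mathbb E|g'_j|}{\|T\|}=\frac{\sqrt\pi}2\|T\|.$$

Take $T=\nabla f(g)$. ∎

Equality holds for $f(z)=z_1^m$. The vector-valued form of the lemma allows the indices to depend on the observation.

**Lemma 2.3.** *For $\omega$ in a nonempty finite set, let $D_\omega$ be a nonzero homogeneous scalar polynomial of degree $m$. Let $N_\omega$ be a homogeneous polynomial map of degree $m+1$, possibly zero, and put $R_\omega=N_\omega/D_\omega$. Draw $g$, and then draw $\omega$ with probability proportional to $|D_\omega(g)|^2$. With $\rho(g)^2=\mathbb E[\|R_\omega(g)\|^2\mid g]$, we have*

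$$\mathbb E\,\frac{\|\nabla R_\omega(g)\|}{\rho(g)}\le\sqrt\pi\,(2m+1).$$

*Proof.* Stack the polynomials into $D=(D_\omega)$ and $N=(N_\omega)$. The claim is trivial if $N\equiv0$. Otherwise, almost surely $N(g)\neq0$ and all $D_\omega(g)\ne0$, and then $\rho=\|N\|/\|D\|$. By the quotient rule and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|\nabla R_\omega\|\,\big|\,g\big]\le\frac{\sum_\omega\big(|D_\omega|\,\|\nabla N_\omega\|+\|N_\omega\|\,\|\nabla D_\omega\|\big)}{\|D\|^2}\le\rho\left(\frac{\|\nabla N\|}{\|N\|}+\frac{\|\nabla D\|}{\|D\|}\right).$$

Apply Lemma 2.2 to $N$ and to $D$. ∎

**Theorem 2.4.** *Let $\mathbf A$ be a function-valued matrix with an observation of rank at least $r$. Put $X=X(g)$, draw $(I,J)$ as in Lemma 2.1, and define $\mathbf B$ by (2.2). Then*

$$\mathbb E\,\frac{\|\mathbf A-\mathbf B\|}{\big(\sum_{j>r}\sigma_j(X)^2\big)^{1/2}}\le\sqrt\pi\,(2r+1)(r+1).$$

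*Proof.* Let $\omega=(I,J)$ range over the pairs for which $D_\omega(z)=\det X(z)(I,J)$ is not identically zero, and put $R_\omega=X-\hat X$. By Lemma 2.1, $D_\omega R_\omega$ is a homogeneous polynomial of degree $r+1$, and $\rho$ is at most $r+1$ times the denominator above. Since $\mathbf A-\mathbf B=\sum_\nu\partial_\nu R_\omega(g)\,\phi_\nu$, we have $\|\mathbf A-\mathbf B\|=\|\nabla R_\omega(g)\|$. Lemma 2.3 applies with $m=r$. ∎

## 3. Tangent-cross approximation of function-valued tensors

From now on, $r=(r_1,\dots,r_d)$ has positive entries, and $m=r_1+\dots+r_d$.

### 3.1. Tangent-Tucker decomposition

A *tangent-Tucker decomposition* of rank $r$ is an expression

$$\mathbf B=\mathbf G\times_1F_1\cdots\times_dF_d+\sum_{k=1}^dG\times_k\mathbf W_k\times_{l\ne k}F_l,\tag{3.1}$$

where $G$ and $\mathbf G$ have size $r_1\times\dots\times r_d$, and $F_k$ and $\mathbf W_k$ have size $n_k\times r_k$. Each summand contains exactly one function-valued component. Individually, the summands are the placements of that component discussed in [3, §3.1].

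For fixed $G$ and $F=(F_k)$, the tensors (3.1) form a linear space $\mathrm H\otimes T(G,F)$, where $T(G,F)$ consists of the scalar tensors of the same form. When $G\times_1F_1\cdots\times_dF_d$ has Tucker rank $r$, the space $T(G,F)$ is the tangent space to the Tucker manifold at that point [14].

The mode-$k$ fibers of an observation $\ell(\mathbf B)$ lie in the sum of the ranges of $F_k$ and $\ell(\mathbf W_k)$. Hence

$$\operatorname{rank}_{\mathrm Q}(\mathbf B)\preccurlyeq2r.\tag{3.2}$$

### 3.2. Tangent-cross approximation

Let $\omega=(I_k,J_k)_{k=1}^d$, where $I_k$ selects $r_k$ rows and $J_k$ selects $r_k$ columns of the $k$th unfolding. Define

$$\mathbf G=\mathbf A(I_1,\dots,I_d),\qquad\mathbf C_k=\mathbf A_{(k)}(:,J_k),\qquad\mathbf U_k=\mathbf C_k(I_k,:).$$

Given $\ell$, write $X,G,C_k,U_k$ for the observations of $\mathbf A,\mathbf G,\mathbf C_k,\mathbf U_k$, and set $D_\omega(\ell)=\prod_k\det U_k$. When $D_\omega(\ell)\ne0$, put

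$$F_k=C_kU_k^{-1},\qquad\mathbf W_k=(\mathbf C_k-F_k\mathbf U_k)\,U_k^{-1}.$$

The scalar fiber cross is $\operatorname{cross}(X,\omega)=G\times_1F_1\cdots\times_dF_d$. The *tangent-cross approximation* $\operatorname{tcross}(\mathbf A,\ell,\omega)$ is the tensor (3.1) with these components.

Both formulas read the same entries, at most $r_1\cdots r_d+\sum_kr_kn_k$ of them. For $d=2$, the choice $I_1=J_2$ and $I_2=J_1$ gives (2.2). We denote the scalar residual by

$$R_\omega(\ell)=X-\operatorname{cross}(X,\omega).$$

**Proposition 3.1.** *Let $D_\omega(\ell)\ne0$ and $\mathbf B=\operatorname{tcross}(\mathbf A,\ell,\omega)$. Then*

1. *$\ell'(\mathbf A-\mathbf B)=\partial_{\ell'}R_\omega(\ell)$ for every functional $\ell'$;*
2. *$N_\omega=D_\omega R_\omega$ extends to a homogeneous polynomial of degree $m+1$ in $\ell$;*
3. *$\mathbf B(I_1,\dots,I_d)=\mathbf G$;*
4. *$\mathbf B=\mathbf A$ if $\operatorname{rank}_{\mathrm Q}(\mathbf A)=r$.*

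*Proof.* **1.** We have $\partial_{\ell'}X=\ell'(\mathbf A)$, $\partial_{\ell'}G=\ell'(\mathbf G)$, and $\partial_{\ell'}F_k=\ell'(\mathbf W_k)$. Apply the product rule.

**2.** The matrix $(\det U_k)F_k=C_k\operatorname{adj}U_k$ is a homogeneous polynomial of degree $r_k$.

**3.** The submatrix $F_k(I_k,:)$ is the identity, and $\mathbf W_k(I_k,:)=0$.

**4.** Define $P_k$ by $P_ky=F_k\,y(I_k)$, so that $\operatorname{cross}(X,\omega)=X\times_1P_1\cdots\times_dP_d$. Telescoping gives

$$R_\omega=\sum_{k=1}^dX\times_k(\mathrm{Id}-P_k)\times_1P_1\cdots\times_{k-1}P_{k-1}.\tag{3.3}$$

Here $P_kX_{(k)}$ is the matrix cross approximation of $X_{(k)}$ at $(I_k,J_k)$. It is exact for all functionals near $\ell$, because $X_{(k)}$ and $U_k$ then both have rank $r_k$. Thus $R_\omega$ vanishes near $\ell$, and part one applies. ∎

The definition and the proposition do not use the inner product.

### 3.3. Approximation guarantee for tangent-cross

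**Algorithm 3.2** (Volume-sampled tangent-cross approximation).
*Input:* $\mathbf A$ and $r\preccurlyeq\operatorname{rank}_{\mathrm Q}(\mathbf A)$.

1. Draw a Gaussian functional $\ell_g$ and set $X=\ell_g(\mathbf A)$.
2. Independently for each $k$, draw $(I_k,J_k)$ with probability proportional to $|\det X_{(k)}(I_k,J_k)|^2$.
3. Return $\mathbf B=\operatorname{tcross}(\mathbf A,\ell_g,\omega)$.

The scalar estimate needed for its analysis follows from the matrix case. Put

$$\kappa_2=\sum_{k=1}^d(r_k+1)\prod_{l<k}\sqrt{r_l}.$$

**Lemma 3.3.** *Let $X$ be a scalar tensor of Tucker rank $\succcurlyeq r$, and draw $\omega$ as in step 2. Then*

$$\big(\mathbb E\|X-\operatorname{cross}(X,\omega)\|^2\big)^{1/2}\le\kappa_2\operatorname{dist}(X,\mathbb M_r).$$

*Proof.* Condition on $J_k$, and let the columns of $V$ be an orthonormal basis of the range of $C_k$. Then $I_k$ has probability $|\det V(I_k,:)|^2$, and $P_ky=V\,V(I_k,:)^{-1}y(I_k)$.

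Let $V^{(j)}$ be $V$ with its $j$th column replaced by $y$. Cramer's rule, the Cauchy–Binet formula, and Hadamard's inequality give

$$\mathbb E\|P_ky\|^2\le\sum_{j=1}^{r_k}\sum_{|I|=r_k}|\det V^{(j)}(I,:)|^2=\sum_{j=1}^{r_k}\det\big(V^{(j)*}V^{(j)}\big)\le r_k\|y\|^2.$$

By independence and Lemma 2.1, the $k$th term of (3.3) therefore has mean squared norm at most $r_1\cdots r_{k-1}(r_k+1)^2\operatorname{dist}(X,\mathbb M_r)^2$. Minkowski's inequality completes the proof. ∎

**Theorem 3.4.** *Let $\mathrm H$ be a complex Hilbert space, let $r\preccurlyeq\operatorname{rank}_{\mathrm Q}(\mathbf A)$, and put $X=X(g)$.*

1. *For every fixed $\omega$ with $D_\omega\not\equiv0$,*
$$\mathbb E\,\frac{\|\mathbf A-\operatorname{tcross}(\mathbf A,\ell_g,\omega)\|}{\|X-\operatorname{cross}(X,\omega)\|}\le\sqrt\pi\,(2m+1).$$
2. *The output of Algorithm 3.2 satisfies*
$$\mathbb E\,\frac{\|\mathbf A-\mathbf B\|}{\operatorname{dist}(X,\mathbb M_r)}\le\sqrt\pi\,(2m+1)\,\kappa_2.$$
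3. *There exist $\ell$ and $\omega$ such that*
$$\|\mathbf A-\operatorname{tcross}(\mathbf A,\ell,\omega)\|\le\sqrt\pi\,(2m+1)\,\kappa_2\,w_r(\mathbf A).$$

*Proof.* Regard $R_\omega$ as a function of $z$. By Proposition 3.1,

$$\|\mathbf A-\operatorname{tcross}(\mathbf A,\ell_z,\omega)\|=\|\nabla R_\omega(z)\|.$$

**1.** Apply Lemma 2.3 to the one-element family $\{\omega\}$.

**2.** Apply Lemma 2.3 to the family of all $\omega$ with $D_\omega\not\equiv0$, which is nonempty by the assumption on $r$. Step 2 draws $\omega$ with probability proportional to $|D_\omega(g)|^2$. Lemma 3.3 gives $\rho\le\kappa_2\operatorname{dist}(X,\mathbb M_r)$ almost surely.

**3.** Let $c$ be the constant in part two. If $w_r=0$, that part gives $\mathbf B=\mathbf A$ almost surely. Otherwise, Jensen's inequality gives $\mathbb E[1/\operatorname{dist}(X,\mathbb M_r)]\ge1/w_r$. Hence $\|\mathbf A-\mathbf B\|>c\,w_r$ cannot hold almost surely. ∎

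Step 2 inspects all of $X$, as volume sampling does for ordinary matrices. Part one is free of this requirement: it applies to any indices chosen independently of $g$, for example on a coarse spatial mesh. For such indices, the whole solution map is approximated with an expected loss of $O(m)$ relative to one fresh random QoI.

### 3.4. Approximation guarantee in the uniform norm

In this subsection, $\mathrm H$ may be any complex Banach space. By the Hahn–Banach theorem, we may again replace it by the span of the entries. Define

$$\varepsilon_r(\mathbf A)=\max_{\|\ell\|\le1}\ \min_{Y\in\mathbb M_r}\|\ell(\mathbf A)-Y\|_\infty,\qquad\kappa_\infty=\sum_{k=1}^d(r_k+1)^2\prod_{l<k}r_l.$$

**Theorem 3.5.** *Let $r\preccurlyeq\operatorname{rank}_{\mathrm Q}(\mathbf A)$, and let $(\ell,\omega)$ maximize $|D_\omega(\ell)|$ subject to $\|\ell\|\le1$. Then*

$$\|\mathbf A-\operatorname{tcross}(\mathbf A,\ell,\omega)\|_\infty\le\mathrm e\,(2m+1)\,\kappa_\infty\,\varepsilon_r(\mathbf A).$$

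*Proof.* Let $\Delta>0$ be the maximum. Take any $\ell'$ in the unit ball with $D_\omega(\ell')\ne0$. Let $v_k$ be the largest modulus of a minor of order $r_k$ of $\ell'(\mathbf A)_{(k)}$. Then $\prod_kv_k\le\Delta$.

Form $U_k$, $F_k$, and $P_k$ from $\ell'$. We have $|\det U_k|\le v_k$, and by Cramer's rule the entries of $(\det U_k)F_k$ are also bounded by $v_k$. By Lemma 2.1, the entries of $(\det U_k)(\mathrm{Id}-P_k)\,\ell'(\mathbf A)_{(k)}$ are bounded by $(r_k+1)^2\varepsilon_rv_k$. Multiplying (3.3) by $D_\omega(\ell')$ gives

$$\|N_\omega(\ell')\|_\infty\le\kappa_\infty\varepsilon_r\Delta.$$

By continuity, this holds on the entire unit ball.

Now let $p$ be a homogeneous polynomial of degree $j$, bounded by $b$ on the unit ball. If $\|\ell'\|\le1$ and $|t|=1/j$, then $|p(\ell+t\ell')|\le(1+1/j)^jb\le\mathrm eb$. Cauchy's estimate yields $|\partial_{\ell'}p(\ell)|\le\mathrm ejb$.

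Apply this to $D_\omega$ and to each entry of $N_\omega$. Since $|D_\omega(\ell)|=\Delta$,

$$\|\partial_{\ell'}R_\omega(\ell)\|_\infty\le\frac{\|\partial_{\ell'}N_\omega(\ell)\|_\infty}{\Delta}+\frac{\|N_\omega(\ell)\|_\infty\,|\partial_{\ell'}D_\omega(\ell)|}{\Delta^2}\le\mathrm e\,(2m+1)\,\kappa_\infty\varepsilon_r.$$

Use Proposition 3.1 and take the supremum over $\ell'$. ∎

**Remark 3.6.** If some $r_k$ exceeds the $k$th QoI rank, lower it to that value. The proofs use only the distance from each scalar unfolding to the matrices of rank at most $r_k$, and this distance is zero before and after the change. The bounds in terms of $\mathbb M_r$, $w_r$, and $\varepsilon_r$ therefore remain valid with the original $r$.

For a real Hilbert space, complexify and take the real part of the approximant, which does not increase the error. A complex Gaussian observation has the form $(X'+\mathrm iX'')/\sqrt2$, with independent real Gaussian observations $X'$ and $X''$. Hence the complex $w_{2r}$ is at most the real $w_r$, and real data cost a factor of two in the rank.

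## 4. Higher-order SVD of one observation

We return to Hilbert spaces and ask how accurate the format (3.1) can be when it is not tied to a cross. A constant-factor increase in the rank removes all dependence on $r$ from the constant.

Let $X=X(g)$ and fix $\lambda_1,\dots,\lambda_d>0$. Define

$$L_k=\lambda_k\big(\lambda_k+X_{(k)}X_{(k)}^*\big)^{-1},\qquad M_k=\lambda_k\big(\lambda_k+X_{(k)}^*X_{(k)}\big)^{-1}.$$

For a scalar tensor $Y$, put

$$q_k(Y)=\|L_k^{1/2}\,Y_{(k)}\,M_k^{1/2}\|^2.$$

This form damps the dominant left and right singular directions of $X_{(k)}$.

**Lemma 4.1.** *If $\sigma_j$ are the singular values of $X_{(k)}$, then*

$$\mathbb E\sum_\nu q_k(A_\nu)=\mathbb E\sum_j\frac{\lambda_k\sigma_j^2}{\lambda_k+\sigma_j^2}\le\lambda_kr_k+w_r(\mathbf A)^2.$$

*Proof.* Suppress $k$, and identify tensors with their $k$th unfoldings. The Wirtinger derivatives satisfy $\partial_\nu X=A_\nu$ and $\partial_\nu X^*=0$. Hence

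$$\partial_\nu(LX)=LA_\nu-\lambda^{-1}LA_\nu X^*LX=LA_\nu M.$$

Both $LX$ and its first derivatives are bounded. Gaussian integration by parts, $\mathbb E[\bar g_\nu f]=\mathbb E[\partial_\nu f]$, therefore gives

$$\mathbb E\operatorname{tr}(X^*LX)=\sum_\nu\mathbb E\big[\bar g_\nu\operatorname{tr}(A_\nu^*LX)\big]=\sum_\nu\mathbb E\operatorname{tr}(A_\nu^*LA_\nu M).$$

This is the identity. For the inequality, bound the first $r_k$ summands by $\lambda_k$ and the others by $\sigma_j^2$. ∎

Lemma 4.1 treats one unfolding at a time. To pass to tensors, we must also control components of $Y$ that leave the dominant subspaces in two modes at once.

**Lemma 4.2.** *For every $X$, every $Y$, and all $k\ne l$,*

$$\|Y\times_kL_k^{1/2}\times_lL_l^{1/2}\|^2\le q_k(Y)+q_l(Y).$$

*Proof.* Define a tensor $E_k$ and a matrix $Z_k$ by

$$(E_k)_{(k)}=L_k^{1/2}Y_{(k)}M_k,\qquad Z_k=\lambda_k^{-1}L_k^{1/2}Y_{(k)}X_{(k)}^*L_k.$$

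The SVD of $X_{(k)}$ shows that $\lambda_k^{-1}X_{(k)}^*L_kX_{(k)}=\mathrm{Id}-M_k$ and $\lambda_k^{-1}X_{(k)}^*L_k^2X_{(k)}=M_k-M_k^2$. Consequently,

$$Y\times_kL_k^{1/2}=E_k+X\times_kZ_k,\qquad\|E_k\|^2+\lambda_k\|Z_k\|^2=q_k(Y).$$

The same holds for $l$. Thus $\tilde Y=Y\times_kL_k^{1/2}\times_lL_l^{1/2}$ has two representations,

$$\tilde Y=a_k+b_k=a_l+b_l,$$

where $a_k=E_k\times_lL_l^{1/2}$ and $b_k=X\times_kZ_k\times_lL_l^{1/2}$, and symmetrically for $l$. Note that $\|a_k\|\le\|E_k\|$ and $\|a_l\|\le\|E_l\|$.

Products in different modes commute, and $L_k^{1/2}X_{(k)}$ has operator norm at most $\sqrt{\lambda_k}$. Moving factors across the inner product gives

$$|\langle b_k,b_l\rangle|=\big|\big\langle X\times_l(Z_l^*L_l^{1/2}),\ X\times_k(Z_k^*L_k^{1/2})\big\rangle\big|\le\sqrt{\lambda_k\lambda_l}\,\|Z_k\|\,\|Z_l\|.$$

Finally, substituting $b_k=\tilde Y-a_k$ and $b_l=\tilde Y-a_l$ verifies the identity

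$$\|\tilde Y\|^2+\|\tilde Y-a_k-a_l\|^2=\|a_k\|^2+\|a_l\|^2+2\operatorname{Re}\langle b_k,b_l\rangle.$$

Its right-hand side is at most $\|E_k\|^2+\|E_l\|^2+\lambda_k\|Z_k\|^2+\lambda_l\|Z_l\|^2=q_k(Y)+q_l(Y)$. ∎

Choose oversampling integers $p_k\ge0$, and put $s_k=\min\{r_k+p_k,n_k\}$. Let $V_k$ contain the first $s_k$ left singular vectors of $X_{(k)}$, and let $G=X\times_1V_1^*\cdots\times_dV_d^*$. These are the factors and the core of the truncated HOSVD of $X$.

**Theorem 4.3.** *Let $\mathrm H$ be a complex Hilbert space, and let $\mathbf B$ be the orthogonal projection of $\mathbf A$ onto $\mathrm H\otimes T(G,V)$. For $0<\delta<1$, with probability at least $1-\delta$,*

$$\|\mathbf A-\mathbf B\|^2\le\frac{8d}{\delta}\sum_{k=1}^d\left(1+\frac{2d\,r_k}{\delta\,(p_k+1)}\right)w_r(\mathbf A)^2.$$

*Proof.* Take any $w>w_r(\mathbf A)$, and set $\lambda_k=2dw^2/(\delta(p_k+1))$. Singular values beyond the size of a matrix are understood to be zero. We have

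$$(p_k+1)\,\sigma_{s_k+1}(X_{(k)})^2\le\operatorname{dist}(X,\mathbb M_r)^2.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\sigma_{s_k+1}(X_{(k)})^2\le\lambda_k\quad\text{for all }k.\tag{4.1}$$

Let $Q_k=V_kV_k^*$, and let $\Pi_k$ be the orthogonal projector onto the range of $X_{(k)}^*V_k$. Denote complementary projectors by $\perp$. On the event (4.1),

$$Q_k^\perp\le2L_k,\qquad\Pi_k^\perp\le2M_k\tag{4.2}$$

in the positive semidefinite order.

Split a scalar tensor orthogonally as $Y=\sum_{S\subseteq[d]}Y_S$, where $Y_S$ is obtained by applying $Q_k^\perp$ in the modes $k\in S$ and $Q_k$ in the others. The component $Y_\emptyset$ belongs to $T(G,V)$.

For $S=\{k\}$, write

$$Q_k^\perp Y_{(k)}=Q_k^\perp Y_{(k)}\Pi_k+Q_k^\perp Y_{(k)}\Pi_k^\perp.$$

The first summand equals $W_kV_k^*X_{(k)}$ for some matrix $W_k$. After $Q_l$ is applied in all modes $l\ne k$, it becomes $G\times_kW_k\times_{l\ne k}V_l$, which belongs to $T(G,V)$.

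The remainders for different $S$ are mutually orthogonal, and every $S$ with $|S|\ge2$ contains a pair of modes. Hence

$$\operatorname{dist}(Y,T(G,V))^2\le\sum_k\|Q_k^\perp Y_{(k)}\Pi_k^\perp\|^2+\sum_{k<l}\|Y\times_kQ_k^\perp\times_lQ_l^\perp\|^2.$$

By (4.2) and Lemma 4.2, the right-hand side is at most

$$4\sum_kq_k(Y)+4\sum_{k<l}\big(q_k(Y)+q_l(Y)\big)=4d\sum_kq_k(Y).$$

Summing over $Y=A_\nu$ gives $\|\mathbf A-\mathbf B\|^2\le4d\sum_{k,\nu}q_k(A_\nu)$ on the event (4.1).

By Lemma 4.1 and Markov's inequality, with probability at least $1-\delta/2$,

$$\sum_{k,\nu}q_k(A_\nu)\le\frac2\delta\sum_k(\lambda_kr_k+w^2).$$

This proves the claim with $w$ in place of $w_r$. The events that this bound holds decrease as $w\downarrow w_r$, so the claim follows in the limit. ∎

Let $\tau_r(\mathbf A)$ be the infimum of $\|\mathbf A-\mathbf B\|$ over all tangent-Tucker decompositions $\mathbf B$ of rank $r$.

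**Corollary 4.4.** *Every tensor over a complex Hilbert space satisfies*

$$w_{4r}\le\tau_{2r}\le5d^{3/2}\,w_r,\qquad w_{2r}\le\tau_r\le d\sqrt{8(2m+1)}\;w_r.$$

*For $d=2$ and equal ranks, the order $\sqrt m$ in the last inequality is optimal.*

*Proof.* The lower bounds follow from (2.1) and (3.2). For the upper bounds, let $\delta\to1$ in Theorem 4.3, first with $p=r$ and then with $p=0$. In the first case, use $8d^2(2d+1)\le20d^3$.

For optimality, let $r=(n-1,n-1)$, and let $\mathbf A$ be an $n\times n$ matrix with orthonormal entries. The $A_\nu$ can be taken to be the matrix units, so $\operatorname{dist}(\mathbf A,\mathrm H\otimes T)^2$ equals the codimension of $T$. Choose nonzero $x,y$ with $x^\intercal F_1=0$ and $F_2^\intercal y=0$. Then $x^\intercal Yy=0$ for all $Y\in T(G,F)$, and hence $\tau_r\ge1$.

On the other hand, $X(g)$ is a standard complex Gaussian matrix. By [7], $n\sigma_n(X(g))^2$ is exponentially distributed with mean one. Thus $w_r^2=1/n$, and $\tau_r\ge\sqrt n\,w_r$. ∎

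In particular, when all ranks are equal, $w_r$ decays at a given algebraic rate if and only if $\tau_r$ does. The tangent format therefore captures the compressibility of the scalar QoIs.

## 5. Reduced-order modeling: Diffusion with moving interfaces

At each grid point, the model (3.1) combines the $r_1\cdots r_d$ core snapshots with $m$ further stored functions, namely the entries in one row of each $\mathbf W_k$. Its local basis thus moves with the parameter, whereas a Tucker decomposition uses one basis for the whole grid. The following example quantifies the difference.

For $\alpha\in[0,1]^d$, let $\chi_\alpha$ be the indicator of $\bigcup_{k=1}^d(k-1,\,k-1+\alpha_k)$, and set $a=1/(1+\chi_\alpha)$. Consider

$$(a\,u')'=0\ \text{ in }(0,d),\qquad u(0)=0,\quad u(d)=1.$$

The solution satisfies

$$u'=\frac{1+\chi_\alpha}{c(\alpha)},\qquad c(\alpha)=d+\sum_k\alpha_k\in[d,2d].$$

Let $\mathrm H$ be the space of complex $H^1$ functions vanishing at zero, with norm $\|u'\|_{L^2}$. Let $\mathbf A$ collect the solutions on the grid $\{1/n,\dots,1\}^d$. In this section, a single integer rank is used for all modes.

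**Proposition 5.1.** *For this tensor:*

1. *for every $q\ge1$, $\;w_{2q}(\mathbf A)\le3^{-q}\|\mathbf A\|$ and $\varepsilon_{2q}(\mathbf A)\le3^{-q}\|\mathbf A\|_\infty$;*
2. *if $r+2\le(n+1)/2$, every function-valued $\mathbf B$ of Tucker rank at most $r$ satisfies*
$$\|\mathbf A-\mathbf B\|\ge\frac{\|\mathbf A\|}{4\pi\sqrt{d\,(r+2)}}.$$

*Proof.* **1.** Write $c=\frac{3d}2(1-y)$, where $y$ is affine in $\alpha$ and $|y|\le1/3$. The function $cu$ has the form $x+\sum_kv_k(\alpha_k)$ with $v_k(\alpha_k)\in\mathrm H$. Therefore

$$(1-y^q)\,u=\frac2{3d}\,(1+y+\dots+y^{q-1})\Big(x+\sum_kv_k(\alpha_k)\Big).$$

For any $\ell$, the mode-$k$ fibers of the corresponding observation lie in the span of the $2q$ functions $\alpha_k^j$ and $\alpha_k^j\,\ell(v_k(\alpha_k))$, $0\le j<q$. So $(1-y^q)u$ has QoI rank at most $2q$. Its distance from $u$ is at most $3^{-q}\|u\|_{\mathrm H}$ at every grid point, which gives both bounds.

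**2.** Fix $i_2,\dots,i_d$. Let $\psi_1,\dots,\psi_n\in\mathrm H$ be the orthonormal functions whose derivatives are $\sqrt n$ times the indicators of $((j-1)/n,\,j/n)$. The coefficient of $\mathbf A(i,i_2,\dots,i_d)$ along $\psi_j$ is

$$\frac{1+K(i,j)}{c\sqrt n},$$

where $K$ is the $n\times n$ lower triangular matrix of ones. The corresponding coefficient matrix of $\mathbf B$ has rank at most $r$.

Multiply the rows of both matrices by $c\sqrt n\le2d\sqrt n$, and subtract the all-ones matrix from each. This compares $K$ with a matrix of rank at most $r+1$. The singular values of $K$ are

$$\sigma_j(K)=\Big(2\sin\frac{(2j-1)\pi}{4n+2}\Big)^{-1}\ge\frac n{\pi j}.$$

By Bessel's inequality and the Eckart–Young theorem, the squared error on this fiber is at least

$$\frac1{4d^2n}\sum_{j=r+2}^n\frac{n^2}{\pi^2j^2}\ge\frac n{4\pi^2d^2}\Big(\frac1{r+2}-\frac1{n+1}\Big)\ge\frac n{8\pi^2d^2(r+2)}.$$

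Since $\|u\|_{\mathrm H}^2\le2/c\le2/d$, the squared norm of the fiber is at most $2n/d$. Summing over the fibers proves the bound. ∎

Fix $d$ and a small relative tolerance $\varepsilon$ in the $\ell_2(\mathrm H)$ norm. By part two, every Tucker approximation, including the best one, needs rank $\Omega(\min\{n,\varepsilon^{-2}\})$. By part one, Theorem 3.4, and Remark 3.6, there is a tangent-cross approximation of rank $O(\log(1/\varepsilon))$ that meets the tolerance. It is assembled from

$$O\big(n\log(1/\varepsilon)+\log^d(1/\varepsilon)\big)$$

of the $n^d$ snapshots.
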